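# Approximate maximum likelihood estimation of drift parameters in a multidimensional diffusion model with unknown diffusion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-dimensional diffusion $dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t$ is sampled at $n$ equidistant times in a fixed interval $[0,T]$. The maximum likelihood estimator $\hat\theta$ based on the whole path can be computed without knowing $S=\nu\nu^\top$, but its Euler approximation, whose error has order $n^{-1/2}$, cannot. We determine how well $\hat\theta$ can be approximated when $S$ is an unknown uniformly elliptic function of Hölder smoothness $\beta\ge1$. The minimax rate is $n^{-\beta/(2\beta+1)}$ for $k=1$, $(n\log n)^{-\beta/(2\beta+2)}$ for $k=2$, and $n^{-\beta/(2\beta+2)}$ for all $k\ge3$. One explicit estimator attains this rate for every $\beta$. The lower bound holds near every diffusion matrix, and the drift may be nonlinear in $\theta$.

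**Key words.** multidimensional diffusion, maximum likelihood, unknown diffusion matrix, minimax rate, occupation time

**AMS subject classifications.** 62M05, 62C20, 60J60

## 1 Introduction

Consider a diffusion in $\mathbb R^k$ driven by a $k$-dimensional Brownian motion,
$$dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t,\qquad X_0=x_0, \tag{1}$$
with diffusion matrix $S=\nu\nu^\top$. The drift parameter ranges over a bounded, open and convex set $\Theta\subset\mathbb R^d$ and has true value $\theta_0$. The horizon $T$ is fixed, and the data are the values of $X$ at $t_i=i\Delta_n$, $0\le i\le n$, where $\Delta_n=T/n$.

On a fixed horizon $\theta_0$ cannot be estimated consistently, so the natural benchmark is the maximum likelihood estimator (MLE) $\hat\theta$ from the continuous record. Huzak, Lubura Strunjak and Vlahek Štrok [14] studied the maximizer of the Euler log-likelihood, called the approximate maximum likelihood estimator (AMLE). They showed that it differs from $\hat\theta$ by $\sqrt{\Delta_n}$ times an asymptotically mixed normal vector. The scalar case is treated in [13, 17]. In these papers $S$ is known, at least up to a constant factor that cancels from the estimator.

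The MLE itself needs no such knowledge. It involves $S$ only through $S(X_t)$, which is the derivative of the quadratic variation of the path. We therefore ask how closely the discrete sample determines $\hat\theta$ when $S$ is unknown. For $S$ of Hölder smoothness $\beta\ge1$ we prove that the best possible error has order
$$r_n\asymp\begin{cases}n^{-\beta/(2\beta+1)},&k=1,\\ (n\log n)^{-\beta/(2\beta+2)},&k=2,\\ n^{-\beta/(2\beta+2)},&k\ge3.\end{cases} \tag{2}$$
Thus the rate $\sqrt{\Delta_n}$ is lost at every finite smoothness, but the loss stops growing at dimension three. For the twice differentiable coefficients of [14], the rate is $(n\log n)^{-1/3}$ in the plane and $n^{-1/3}$ in all higher dimensions. If $S$ depends on only $q$ coordinates, then (2) holds with $q$ in place of $k$. We determine the rate only, not a sharp constant or a limit law.

The three cases come from the time $m(h)$ that the path spends in a visited cube of side $h$. This time has order $h$, $h^2\log(1/h)$ or $h^2$, respectively, and (2) balances a bias $h^\beta$ against a standard deviation $(n\,m(h))^{-1/2}$. In time integrals of functions of $S(X_t)$, such local errors average out and the rate $n^{-1/2}$ survives [15]. The score is an Itô integral, and our lower bound shows that there no estimator can make them average out.

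We know of no earlier determination of this rate for $\hat\theta$ in any dimension. The closest results concern the estimation of $S$ itself. For $k=1$, see Florens-Zmirou [8] and Hoffmann [11], who obtained the minimax rate $n^{-\beta/(2\beta+1)}$. For $k\ge2$, limit theorems for local estimators of $S$ are due to Brugière [5] and, under recurrence, to Bandi and Moloche [4]. Minimax rates are known for one long trajectory, where the rate is $n^{-\beta/(2\beta+k)}$ [12], and for many independent trajectories [19]. Delattre and Gaïffas [7] give pointwise upper bounds in terms of occupation times for regression with martingale errors. For independent data, it is well known that regression rates follow the intrinsic dimension of the design [16].

Our upper bound needs an estimate of $S(X_{t_i})$ that uses only the past. We build it from the forecaster of Vovk [22] and Azoury and Warmuth [3], with multiscale features in the spirit of [10]. A second forecaster of the same kind aggregates the first ones, a device also used in [20]. The lower bound starts from Assouad's hypercube of perturbations (see [21]). Since the target $\hat\theta$ is random, we replace the usual testing argument by an anti-concentration bound for the score given the data.

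Section 2 collects notation and auxiliary results, and Section 3 constructs the estimator. The main theorems are stated in Section 4 and proved in Section 5. Section 6 returns to the Heston example of [14]. The lemmas are proved in the Appendix.

## 2 Preliminaries

We write $\langle\cdot|\cdot\rangle$ for the scalar product, $|\cdot|$ for the Euclidean and Frobenius norms, and $\varphi_t$ for the density of $N(0,tI)$. Put $X_i=X_{t_i}$, $\mathcal F_{n,i}=\mathcal F_{t_i}$, and $\underline t=t_{i-1}$ for $t\in[t_{i-1},t_i)$. The law of $X$ depends on $\nu$ only through $S$, so we take $\nu=S^{1/2}$. For $\beta\ge1$ and $p=\lceil\beta\rceil-1$, let
$$\|f\|_{C^\beta}=\sum_{|\alpha|\le p}\sup|\partial^\alpha f|+\sum_{|\alpha|=p}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{\beta-p}}.$$

Fix $q\in\{1,\dots,k\}$, and let $\pi x$ consist of the first $q$ coordinates of $x$. The main case is $q=k$. For $0<h\le1$, let $\mathcal Q_h$ be the partition of $\mathbb R^k$ into the *cells*
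$$Q=\{x:\pi x\in z_Q+[0,h)^q\},\qquad z_Q\in h\mathbb Z^q.$$
Set $n_Q=\#\{0\le i<n:X_i\in Q\}$ and $N(h)=\#\{Q\in\mathcal Q_h:n_Q>0\}$. Define
$$m(h)=h\ \ (q=1),\qquad m(h)=h^2\log(e/h)\ \ (q=2),\qquad m(h)=h^2\ \ (q\ge3).$$
Then $m(h)/h$ is nondecreasing, $m(h)/h^2$ is nonincreasing, and $m(1)=1$. We define $h_n$ and $r_n$ by
$$n\,m(h_n)\,h_n^{2\beta}=1,\qquad r_n=h_n^\beta. \tag{3}$$
This $r_n$ has the order (2), with $q$ in place of $k$. Since $h^2\le m(h)\le h$,
$$h_n\ge n^{-1/3},\qquad nr_n^2=1/m(h_n)\ge n^{1/(2\beta+2)}. \tag{4}$$

A drift $b$ and a diffusion matrix $S$ form a *$K$-regular pair* if both are $K$-Lipschitz, $|b|\le K$, and $K^{-1}I\le S\le KI$. In this section $X$ has such coefficients, and the positive constants $c,C$ depend only on $K,k,T$. Put
$$Y_i=\Delta_n^{-1}(X_i-X_{i-1})(X_i-X_{i-1})^\top.$$
The Burkholder inequality gives $\mathbb E|X_t-X_s|^4\le C|t-s|^2$ on $[0,T]$. Together with the Itô isometry, it also gives
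$$\mathbb E\big[|Y_i|^4\,\big|\,\mathcal F_{n,i-1}\big]\le C,\qquad \big|\mathbb E[Y_i\,|\,\mathcal F_{n,i-1}]-S(X_{i-1})\big|\le C\sqrt{\Delta_n}. \tag{5}$$

Because $S$ is Lipschitz, the generator can be written in divergence form with a bounded first-order term. Aronson's estimates therefore apply.

**Lemma 2.1** ([2]). *The transition density satisfies $c\,\varphi_{ct}(y-x)\le\Gamma_t(x,y)\le C\varphi_{Ct}(y-x)$ for $0<t\le T+2$.*

Integrating out the last $k-q$ coordinates shows that the density of $\pi X_t$ is at most $Ct^{-q/2}$. If $X$ starts in $Q\in\mathcal Q_h$ and $t\ge h^2$, this density is at least $ct^{-q/2}$ on $\pi Q$.

Suppose two $K$-regular pairs agree on the ball of radius $\rho$ about $x$. Their solutions from $x$ coincide until they leave the ball. By the exponential martingale inequality, their transition laws satisfy
$$d_{TV}\big(\Gamma_t(x,\cdot),\Gamma'_t(x,\cdot)\big)\le Ce^{-c\rho^2/t},\qquad t\le T. \tag{6}$$

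For Brownian motion, estimates of the following kind are classical; see [18].

**Lemma 2.2.** *For $0<h\le1$,*
$$\mathbb EN(h)\le \frac C{m(h)},\qquad \mathbb E\sum_{Q\in\mathcal Q_h}(\Delta_nn_Q)^2\le C\,(m(h)+\Delta_n).$$

Let $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $H$ is a metric and that $H^2$ is bounded both by $d_{TV}$ and by the $\chi^2$-divergence.

**Lemma 2.3.** *For all $x$ and $t\le T$, we have $H^2\big(\Gamma_t(x,\cdot),N(x,tS(x))\big)\le Ct$.*

Next we recall the forecaster of [3, 22]. Let $y_1,\dots,y_n$ be real responses. Let $\phi_1,\dots,\phi_n$ be feature vectors, indexed by a countable set, each with finitely many nonzero coordinates. The *forecasts* are
$$\hat y_i=\phi_i^\top\Big(I+\sum_{j\le i}\phi_j\phi_j^\top\Big)^{-1}\sum_{j<i}y_j\phi_j. \tag{7}$$
They involve only the finite set $\mathcal E$ of coordinates in which some $\phi_i$ is nonzero. We use the known regret bound in the following form.

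**Lemma 2.4.** *One always has $\sum_i\hat y_i^2\le6\sum_iy_i^2$. Suppose that $\phi_i$ is $\mathcal F_{n,i-1}$-measurable, $y_i$ is $\mathcal F_{n,i}$-measurable, and $\mathbb E[y_i^2|\mathcal F_{n,i-1}]\le\sigma^2$. Put $\bar y_i=\mathbb E[y_i|\mathcal F_{n,i-1}]$. Then, for every deterministic family $u=(u_e)$,*
$$\mathbb E\sum_i(\hat y_i-\bar y_i)^2\le\mathbb E\sum_i(\langle u|\phi_i\rangle-\bar y_i)^2+\mathbb E\sum_{e\in\mathcal E}\Big[u_e^2+\sigma^2\log\Big(1+\sum_i\phi_{i,e}^2\Big)\Big].$$

Uniformity in $\theta$ will come from the Sobolev spaces $\mathcal H_s=W^{s,2}(\Theta)$. For $j=1,2$, the Hilbert space $\mathcal H_{d+j}$ embeds continuously in $C^j(Cl(\Theta))$, and multiplication is continuous on it [1, Chapter 4]. The Itô isometry and the Burkholder inequality hold for integrands with values in a Hilbert space [6].

Finally, let $\zeta_j$ be finitely many independent variables with $|\zeta_j|\le a$ and total variance $v>0$. The Berry–Esseen theorem gives, with an absolute constant,
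$$\sup_z\mathbb P\Big(\Big|\sum_j\zeta_j-z\Big|\le2a\Big)\le \frac{Ca}{\sqrt v}. \tag{8}$$

## 3 Estimation method

The log-likelihood of the continuous record is
$$\ell(\theta)=\int_0^T\big\langle S^{-1}(X_t)\mu(X_t,\theta)\,\big|\,dX_t-\tfrac12\mu(X_t,\theta)\,dt\big\rangle .$$
For symmetric matrices $B_1,\dots,B_n$, put
$$\ell_n^B(\theta)=\sum_{i=1}^n\big\langle B_i\,\mu(X_{i-1},\theta)\,\big|\,X_i-X_{i-1}-\tfrac12\Delta_n\mu(X_{i-1},\theta)\big\rangle .$$
The AMLE of [14] corresponds to $B_i=S^{-1}(X_{i-1})$. For $n\ge3$ we construct a substitute from $X_0,\dots,X_{i-1}$. The first two steps are applied to each matrix entry separately, with $y_i$ the corresponding entry of $Y_i$.

*Step 1: multiscale forecasts.* For each $p,J\in\{0,\dots,\lceil\log_2n\rceil\}$, compute (7) with features $\phi_i=\phi(X_{i-1})$, where
$$\phi_{j,Q,\alpha}(x)=\omega_j\mathbf 1_Q(x)\big(2^j(\pi x-z_Q)\big)^\alpha,\qquad \omega_j^2=\frac{4^{(p+1)(J-j)}}{n\,m(2^{-J})}.$$
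Here $0\le j\le J$, $Q\in\mathcal Q_{2^{-j}}$, and $\alpha\in\mathbb N_0^q$ with $|\alpha|\le p$. Call these forecasts $\hat y_i^{p,J}$.

*Step 2: aggregation.* Compute (7) again, now with features $\phi_i=(\hat y_i^{p,J})_{p,J}$. The results for all entries form a symmetric matrix $\hat S_i$.

*Step 3: a floor for the eigenvalues.* Let $\bar S_i$ be the mean of the $w_i=\min(i-1,\lceil\sqrt n\rceil)$ matrices $Y_j$ immediately preceding $Y_i$, with $\bar S_1=0$. Put
$$\lambda_i=\max\{\lambda_{\min}(\bar S_i)/2,\ 1/\log n\}.$$
Obtain $\tilde S_i$ from $\hat S_i$ by raising every eigenvalue below $\lambda_i$ to $\lambda_i$.

Let $\tilde\ell_n=\ell_n^B$ with $B_i=\tilde S_i^{-1}$. Our estimator $\tilde\theta_n$ is a measurable maximizer of $\tilde\ell_n$ over $Cl(\Theta)$. It uses neither the smoothness of $S$ nor any bound on $S$ or $S^{-1}$.

## 4 Assumptions and main theorems

We work under two global assumptions, which are localized in Theorem 4.3.

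**B1** The function $\mu(x,\cdot)$ is of class $C^{d+2}$ on a neighborhood of $Cl(\Theta)$. Together with its $\theta$-derivatives up to that order, $\mu$ is bounded on $\mathbb R^k\times Cl(\Theta)$ and Lipschitz in $x$, uniformly in $\theta$.

**B2** For some $\beta\ge1$ and $L>1$, $S$ belongs to the class $\mathcal S(\beta,L)$ of symmetric matrix functions of $\pi x$ with $S\ge L^{-1}I$ and $\|S\|_{C^\beta}\le L$.

We write $\mathbb P_S$ for the law of (1) with parameters $(\theta_0,S)$. Under $\mathbb P_S$, the function $\ell$ is formed with the true $S$, and $\hat\theta$ is a measurable maximizer of $\ell$ over $Cl(\Theta)$. From now on, constants may depend on $\mu,\Theta,T,k,\beta,L$, but not on $n$ or $S$.

For $\eta>0$ define
$$G_\eta=\big\{\hat\theta\in\Theta,\ \ \ell(\theta)\le\ell(\hat\theta)-\eta|\theta-\hat\theta|^2\text{ for all }\theta\in Cl(\Theta)\big\}.$$
The union $G=\bigcup_\eta G_\eta$ is the event that the maximizer is unique and interior, with negative definite Hessian. This is assumption (A6) of [14], with uniqueness understood on $Cl(\Theta)$. We work on this event and do not require it to have probability one.

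**Theorem 4.1.** *Under (B1–2),*
$$\mathbb E_S\,\frac1n\sum_{i=1}^n\big|\tilde S_i^{-1}-S^{-1}(X_{i-1})\big|^2\le Cr_n^2 .$$

**Theorem 4.2.** *Under (B1–2), we have $\mathbb E_S\|\tilde\ell_n-\ell\|_{C^2(Cl(\Theta))}^2\le Cr_n^2$. Moreover, for every $\eta>0$,*
$$\mathbb E_S\big[|\tilde\theta_n-\hat\theta|^2\mathbf 1_{G_\eta}\big]\le C\eta^{-2}r_n^2 .$$

**Theorem 4.3.** *Suppose that $X$ stays in an open set $E\subset\mathbb R^k$ during $[0,T]$, and that the bounds in (B1) hold on compact subsets of $E$. Suppose that $S$ is a positive definite function of $\pi x$, locally of class $C^\beta$ on $\pi E$. Then $(\tilde\theta_n-\hat\theta)\mathbf 1_G=O_{\mathbb P}(r_n)$.*

In particular, Theorem 4.3 covers the coefficients of [14], with $q=k$ and $\beta=2$.

A lower bound requires that the drift actually vary with $\theta$ at $\hat\theta$. For example, if $k=d=1$ and $\mu=\theta^2$, then $\hat\theta=0$ can occur with positive probability and be unaffected by small changes of $S$. Let $D\mu$ be the $k\times d$ Jacobian in $\theta$, and put
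$$\mathcal I(\theta)=\int_0^T|D\mu(X_t,\theta)|^2dt,\qquad G_\eta^*=G_\eta\cap\{\mathcal I(\hat\theta)\ge\eta\}.$$
As $\eta\downarrow0$, the events $G^*_\eta$ exhaust the part of $G$ on which the information matrix $\int_0^TD\mu^\top S^{-1}D\mu\,dt$ at $\hat\theta$ is nonzero.

An *estimator* is any measurable function of $(X_0,\dots,X_n)$. It may depend on $\theta_0,\beta,L$ and on the matrix $S_0$ below.

**Theorem 4.4.** *Assume (B1). Let $S_0\in\mathcal S(\beta,L_0)$ with $L_0<L$, and let $\eta,\gamma>0$. There is $\varepsilon>0$ with the following properties.*

*(i) For all large $n$ and every estimator $\theta_n^*$, there is $S\in\mathcal S(\beta,L)$ with $\sup|S-S_0|\le r_n$ such that*
$$\mathbb P_S\big(G^*_\eta\cap\{|\theta_n^*-\hat\theta|>\varepsilon r_n\}\big)\ge\mathbb P_{S_0}(G^*_{2\eta})-\gamma. \tag{9}$$

*(ii) If $\beta$ is not an integer, then for every sequence of estimators there is a single $S\in\mathcal S(\beta,L)$ for which (9) holds for infinitely many $n$.*

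*In both parts, $S$ can be taken to be $S_0$ times a scalar function.*

Consequently, whenever $\mathbb P_{S_0}(G^*_{2\eta})>0$ for one such $S_0$,
$$\inf_{\theta_n^*}\ \sup_{S\in\mathcal S(\beta,L)}\mathbb E_S\big[|\theta_n^*-\hat\theta|^2\mathbf 1_{G_\eta}\big]\asymp r_n^2 .$$
The estimator $\tilde\theta_n$ attains this order simultaneously for all $\beta$ and $L$.

## 5 Proofs

**Proof of Theorem 4.1.** Since $|\tilde S_i^{-1}|\le C\log n$, we may assume that $n$ is large. Fix an entry $s$ of $S$. Take $p=\lceil\beta\rceil-1$, and choose $J$ so that $h=2^{-J}\in(h_n/2,h_n]$. By (4), this pair occurs in Step 1.

For $Q\in\mathcal Q_{2^{-j}}$, let $P_Q$ be the Taylor polynomial of $s$ of degree $p$ at $z_Q$. Let $Q'$ be the parent cell of $Q$, with the convention $P_{Q'}=0$ when $j=0$. On $Q$, both $|s-P_Q|$ and $|P_Q-P_{Q'}|$ are at most $C2^{-j\beta}$. By equivalence of norms on polynomials of degree at most $p$,
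$$P_Q-P_{Q'}=\sum_{|\alpha|\le p}c_{j,Q,\alpha}\big(2^j(\pi x-z_Q)\big)^\alpha,\qquad|c_{j,Q,\alpha}|\le C2^{-j\beta}.$$
Put $u_{j,Q,\alpha}=c_{j,Q,\alpha}/\omega_j$. The sum over $j$ telescopes, so $|\langle u|\phi(x)\rangle-s(x)|\le Ch^\beta$. Since $\beta\le p+1$, (3) gives
$$u_{j,Q,\alpha}^2\le Cn\,m(h)h^{2\beta}\le C.$$

For the coordinate $e=(j,Q,\alpha)$ we have $\sum_i\phi_{i,e}^2\le\omega_j^2n_Q=ab$, where
$$a=2^{(2p+3)(J-j)},\qquad b=\frac{2^{j-J}n_Q}{n\,m(h)}.$$
We use $\log(1+ab)\le\log(1+a)+b$ and $\sum_Qn_Q=n$. By Lemma 2.2, the number of visited cells at level $j$ satisfies $\mathbb EN(2^{-j})\le C2^{j-J}/m(h)$. Lemma 2.4 and (5) now yield
$$\mathbb E\sum_i(\hat y_i^{p,J}-\bar y_i)^2\le C(nh^{2\beta}+1)+\frac C{m(h)}\sum_{j=0}^J(1+J-j)2^{j-J}\le Cnr_n^2,$$
where the last inequality uses $m(h)\ge m(h_n)/4$ and (4).

Step 2 has $O(\log^2n)$ features. By the first assertion of Lemma 2.4, each satisfies $\mathbb E\sum_i\phi_{i,e}^2\le Cn$. Apply that lemma with $u$ the unit vector of the pair $(p,J)$ above. Jensen's inequality, (4) and (5) give
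$$\mathbb E\sum_i|\hat S_i-S(X_{i-1})|^2\le C(nr_n^2+\log^3n)\le Cnr_n^2. \tag{10}$$

For Step 3, the discrete Burkholder inequality, (5) and the Lipschitz property of $S$ give
$$\mathbb E|\bar S_i-S(X_{i-1})|^4\le C\big(w_i^{-2}+(w_i\Delta_n)^2\big),\qquad i\ge2.$$
Hence the events $F_i=\{|\bar S_i-S(X_{i-1})|>1/(2L)\}$ satisfy $\sum_i\mathbb P(F_i)\le C$. Outside $F_i$, and for $\log n\ge L$,
$$1/(4L)\le\lambda_i\le\lambda_{\min}(S(X_{i-1})).$$
The matrix $\tilde S_i$ is the Frobenius projection of $\hat S_i$ onto the convex set $\{A\ge\lambda_iI\}$, which then contains $S(X_{i-1})$. So outside $F_i$,
$$|\tilde S_i^{-1}-S^{-1}(X_{i-1})|\le4L^2|\hat S_i-S(X_{i-1})|.$$
The events $F_i$ contribute at most $C\log^2n$ to the expected sum of squares. The theorem follows from (10) and (4). ∎

**Lemma 5.1.** *Assume (B1), and let $(\mu(\cdot,\theta_0),S)$ be $K$-regular. Let $B_i$ be bounded, symmetric and $\mathcal F_{n,i-1}$-measurable. With $C$ depending on $S$ only through $K$,*
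$$\mathbb E\|\ell\|^2_{\mathcal H_{d+2}}\le C,\qquad \mathbb E\|\ell_n^B-\ell\|_{\mathcal H_{d+2}}^2\le C\Delta_n\Big(1+\sum_i\mathbb E|B_i-S^{-1}(X_{i-1})|^2\Big).$$

**Proof of Theorem 4.2.** The first assertion follows from Lemma 5.1, Theorem 4.1 and (4). On $G_\eta$, the inequality $\tilde\ell_n(\tilde\theta_n)\ge\tilde\ell_n(\hat\theta)$ and the convexity of $\Theta$ give
$$\eta|\tilde\theta_n-\hat\theta|^2\le(\tilde\ell_n-\ell)(\tilde\theta_n)-(\tilde\ell_n-\ell)(\hat\theta)\le|\tilde\theta_n-\hat\theta|\,\sup_\theta|D\tilde\ell_n-D\ell| .$$
This proves the second assertion. ∎

**Proof of Theorem 4.3.** Let $U\ni x_0$ be open with compact closure in $E$. Take $[0,1]$-valued cutoffs $\chi_1\in C_c^\infty(E)$ and $\chi_2\in C_c^\infty(\pi E)$, equal to one on $U$ and $\pi U$, respectively. The coefficients
$$\chi_1\mu,\qquad \chi_2(\pi x)S+(1-\chi_2(\pi x))I$$
satisfy (B1–2) for some $L$. By pathwise uniqueness, the modified solution agrees with $X$ until the exit time $\tau_U$. On $\{\tau_U>T\}$ the two models have the same $\ell$ and $\tilde\ell_n$. Theorem 4.2 therefore gives
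$$\mathbb P\big(G\cap\{|\tilde\theta_n-\hat\theta|>Ar_n\}\big)\le\mathbb P(\tau_U\le T)+\mathbb P(G\setminus G_\eta)+C_U(\eta A)^{-2}.$$
Let $A\to\infty$, then $\eta\downarrow0$ and $U\uparrow E$. ∎

We turn to the lower bound. Write $h=h_n$, $r=r_n$ and $m=m(h_n)$. Fix a nonzero $\psi\in C_c^\infty((\frac14,\frac34)^q)$ with $0\le\psi\le1$. For $Q\in\mathcal Q_h$ put $\psi_Q(x)=\psi((\pi x-z_Q)/h)$.

Let $0<\delta\le\frac14$, and let $g$ be a $1$-Lipschitz function of $\pi x$ with $|g|\le\frac14$. The function $g$ is needed only for part (ii). For signs $\xi=(\xi_Q)$ define
$$f_\xi=r\sum_Q\xi_Q\psi_Q,\qquad S_\xi=\frac{S_0}{1+g+\delta f_\xi}.$$
Since $\beta\ge1$, all pairs $(\mu(\cdot,\theta_0),S_\xi)$ are $K$-regular for one $K$.

Let the signs be independent, uniform and independent of $W$. Denote the joint law of $(\xi,X)$ by $\mathbf P$, and put $\mathbb X=(X_0,\dots,X_n)$. Below, constants do not depend on $\delta$. The terms $o(1)$ refer to $n\to\infty$ with $\delta,\eta$ fixed, uniformly in $g$, $\xi$ and the estimator.

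Let $\ell_n^\xi=\ell_n^B$ with $B_i=S_\xi^{-1}(X_{i-1})$. Given the data, its gradient is affine in the signs:
$$D\ell_n^\xi(\theta)=a_0(\theta)+\delta r\sum_Q\xi_Qa_Q(\theta), \tag{11}$$
where $a_0$ does not involve $\xi$ and
$$a_Q(\theta)=\sum_{i=1}^n\psi_Q(X_{i-1})D\mu(X_{i-1},\theta)^\top S_0^{-1}(X_{i-1})\big(X_i-X_{i-1}-\Delta_n\mu(X_{i-1},\theta)\big).$$
The next lemma shows that these coefficients are individually small but collectively of order one. The lemma after it shows that the data leave most signs undetermined.

**Lemma 5.2.** *There is $c_0>0$ such that, for every $\xi$,*
$$\mathbb E_{S_\xi}\sum_Q\sup_\theta|a_Q(\theta)|^4\le Cm,\qquad \mathbb E_{S_\xi}\sup_\theta\Big(c_0\mathcal I(\theta)-\sum_Q|a_Q(\theta)|^2\Big)^+=o(1).$$

**Lemma 5.3.** *There is a law $\mathbf P'$ for $(\xi,\mathbb X)$, within total variation $o(1)$ of its law under $\mathbf P$, under which the signs are conditionally independent given $\mathbb X$. Their conditional variances $v_Q=v_Q(\mathbb X)$ satisfy*
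$$\mathbf E'\,\#\{Q:v_Q<\tfrac14\}\le C(1+\delta^2/m).$$

**Theorem 5.4.** *For every $\eta>0$ there is $C_\eta$ such that every estimator $\theta^*$ satisfies*
$$\mathbf P\big(G_\eta^*\cap\{|\theta^*-\hat\theta|\le\delta^3r\}\big)\le C_\eta\delta+o(1).$$

**Proof.** Call the event $A$. Projecting $\theta^*$ onto $Cl(\Theta)$ can only enlarge $A$, so assume $\theta^*\in Cl(\Theta)$. Put $a_Q^*=a_Q(\theta^*)$.

By Lemma 5.1 and (4), outside an event of probability $C\delta+o(1)$ we have
$$\sup_\theta|D^2\ell|\le1/\delta,\qquad\sup_\theta|D\ell_n^\xi-D\ell|\le\delta^2r.$$
On $A$ we also have $D\ell(\hat\theta)=0$, so these bounds imply $|D\ell_n^\xi(\theta^*)|\le2\delta^2r$. By (11), this means
$$\Big|\frac{a_0(\theta^*)}{\delta r}+\sum_Q\xi_Qa_Q^*\Big|\le2\delta. \tag{12}$$

The function $\mathcal I$ has a deterministic Lipschitz constant, so $\mathcal I(\theta^*)\ge\eta-Cr$ on $A$. By Lemma 5.2, on $A$ and outside an event of probability $o(1)$,
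$$\sum_Q|a_Q^*|^2\ge c_0\eta/2,\qquad\max_Q|a_Q^*|\le\delta.$$
Moreover,
$$\sum_{Q:\,v_Q<1/4}|a_Q^*|^2\le\frac m{2\delta}\,\#\{Q:v_Q<\tfrac14\}+\frac\delta{2m}\sum_Q|a_Q^*|^4 .$$
Apply Markov's inequality to the first term under $\mathbf P'$ and to the second under $\mathbf P$. By Lemmas 5.2 and 5.3, the left side exceeds $c_0\eta/4$ with $\mathbf P$-probability at most $C\delta/\eta+o(1)$.

Now consider the $\mathbb X$-measurable event
$$F=\Big\{\sum_Qv_Q|a_Q^*|^2\ge c_0\eta/16,\ \ \max_Q|a_Q^*|\le\delta\Big\}.$$
Both $F$ and (12) depend only on $(\xi,\mathbb X)$. The preceding estimates therefore give
$$\mathbf P(A)\le\mathbf P'\big(F\cap\{(12)\text{ holds}\}\big)+C_\eta\delta+o(1).$$
Condition on $\mathbb X$ under $\mathbf P'$. On $F$, some coordinate of $\sum_Q\xi_Qa_Q^*$ has variance at least $c_0\eta/(16d)$. That coordinate is a finite sum of independent terms bounded by $\delta$. By (8), the conditional probability of (12) is at most $C\delta/\sqrt\eta$. ∎

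**Lemma 5.5.** *If $S\to S_0$ uniformly within $\mathcal S(\beta,L)$, then $\liminf\mathbb P_S(G^*_\eta)\ge\mathbb P_{S_0}(G^*_{2\eta})$.*

**Proof of Theorem 4.4.** Let $p=\lceil\beta\rceil-1$. The functions $\psi_Q$ have disjoint supports, so $|\partial^\alpha f_\xi|\le Ch^{\beta-|\alpha|}$ for $|\alpha|\le p+1$. For $|\alpha|=p$ this gives
$$|\partial^\alpha f_\xi(x)-\partial^\alpha f_\xi(y)|\le Ch^{\beta-p}\min(1,|x-y|/h). \tag{13}$$
Hence $\|f_\xi\|_{C^\beta}\le C_1$ for a constant $C_1$.

If $\beta$ is not an integer, choose $n_1<n_2<\cdots$ with $h_{n_{j+1}}\le h_{n_j}/2$. Let $f^{(j)}$ be the function $f_\xi$ for $n=n_j$, using independent signs for different $j$. Since $0<\beta-p<1$, the bounds (13) sum geometrically on both sides of the scale $|x-y|$. The bounds on derivatives of order at most $p$ are summable as well. After enlarging $C_1$, every subsum of $\sum_jf^{(j)}$ has $C^\beta$-norm at most $C_1$.

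Multiplication is continuous in $C^\beta$. For small $\delta$, the geometric series thus gives $\|S_0/(1+\delta f)-S_0\|_{C^\beta}\le C\delta$ whenever $\|f\|_{C^\beta}\le C_1$. By Lemma 5.5, for all small $\delta$ and all such functions $f$ of $\pi x$, the matrix $S=S_0/(1+\delta f)$ satisfies
$$S\in\mathcal S(\beta,L),\qquad\mathbb P_S(G_\eta^*)\ge\mathbb P_{S_0}(G_{2\eta}^*)-\gamma/2. \tag{14}$$
Decrease $\delta$ further so that $C_\eta\delta<\gamma/2$, $2L\delta\le1$, and each such $\delta f$ is an admissible choice of $g$. Put $\varepsilon=\delta^3$.

For (i), take $g=0$. Then $\sup|S_\xi-S_0|\le r_n$. By Theorem 5.4, for large $n$ and any estimator there is a choice of $\xi$ with
$$\mathbb P_{S_\xi}\big(G_\eta^*\cap\{|\theta_n^*-\hat\theta|\le\varepsilon r_n\}\big)<\gamma/2.$$
Together with (14), this is (9).

For (ii), let $S=S_0/(1+\delta\sum_jf^{(j)})$. At $n=n_j$, condition on the signs of all other levels and apply Theorem 5.4 with $g=\delta\sum_{j'\ne j}f^{(j')}$. The bound there is uniform in $g$. By Fatou's lemma, the average over all signs of
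$$\liminf_j\ \mathbb P_S\big(G_\eta^*\cap\{|\theta_{n_j}^*-\hat\theta|\le\varepsilon r_{n_j}\}\big)$$
is at most $C_\eta\delta<\gamma/2$. Some choice of signs therefore makes this lower limit smaller than $\gamma/2$, and (14) completes the proof. ∎

## 6 Example

On $E=(0,\infty)\times\mathbb R$ consider
$$dX_t=\theta\zeta_t\,dt+\sqrt{v(X_t)}\,S_1^{1/2}\,dW_t,\qquad\zeta_t=(1,-X_t^1)^\top .$$
Here $\theta$ is a $2\times2$ matrix, $S_1$ is a constant positive definite matrix, and $v>0$. The Heston model of [14, Section 6] is the case $v(x)=x^1$. We assume that the path stays in $E$, which in that case is the Feller condition. The unconstrained MLE is
$$\hat\theta=\Big(\int_0^T\frac{dX_t\,\zeta_t^\top}{v(X_t)}\Big)\Big(\int_0^T\frac{\zeta_t\zeta_t^\top}{v(X_t)}\,dt\Big)^{-1}.$$
The matrix $S_1$ cancels, both here and in the AMLE. So not knowing the two volatility parameters and the correlation costs nothing.

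Not knowing the shape of $v$ does have a cost. For twice continuously differentiable $v$, the error bounds are as follows.

| Information about $v$ | Order of the error | Source |
|---|---|---|
| $v$ is known | $n^{-1/2}$ | [14] |
| unknown function of $x^1$ | $n^{-2/5}$ | Theorem 4.3, $q=1$ |
| unknown function of $(x^1,x^2)$ | $(n\log n)^{-1/3}$ | Theorem 4.3, $q=2$ |

The last two orders cannot be improved, even near the Heston model. To see this, modify the Heston coefficients outside a large relatively compact set $U$, as in the proof of Theorem 4.3, and let $\Theta$ be a large ball. Since $X^1$ is not constant, the Gram matrix above is positive definite. Thus $\bigcup_\eta G_\eta^*$ occurs whenever the path stays in $U$ and the unconstrained MLE lies in $\Theta$. This event has probability as close to one as we wish, and Theorem 4.4 applies. On $U$, the alternatives in part (i) have $v(x)=x^1/(1+\delta f_\xi(x))$, so their relative distance from the Heston variance is $O(r_n)$.

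## 7 Appendix

**Proof of Lemma 2.2.** By Lemma 2.1, a path starting in $Q$ spends in $Q$, during $[0,2]$, an expected time of at least
$$c\int_{h^2}^2h^qt^{-q/2}dt\ge c\,m(h).$$
Apply the Markov property at the first grid time at which $X$ lies in $Q$. This gives
$$c\,m(h)\,\mathbb P(n_Q>0)\le\mathbb E\int_0^{T+2}\mathbf 1_Q(X_t)\,dt .$$
Summing over $Q$ proves the first bound.

The sum $\sum_Qn_Q^2$ counts ordered pairs of observations in a common cell. By the upper bound in Lemma 2.1,
$$\Delta_n^2\,\mathbb E\sum_Qn_Q^2\le T\Delta_n+C\Delta_n\sum_{l=1}^n\min\big(1,h^q(l\Delta_n)^{-q/2}\big)\le T\Delta_n+C\int_0^T\min(1,h^qt^{-q/2})\,dt .$$
The last integral is at most $Cm(h)$. ∎

**Proof of Lemma 2.3.** After a linear change of variables we may assume $S(x)=I$. Compose $S$ with the projection onto a ball about $x$, whose radius depends only on $K$ and $k$, so that $\frac34I\le S\le\frac54I$ everywhere. By (6), this changes the transition law by at most $Ce^{-c/t}\le Ct$ in total variation.

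We use the parametrix expansion [9, Chapter 1]. Let $Z_t(z,y)$ be the density of $N(0,tS(y))$ at $y-z$, and put
$$R_t(z,y)=\tfrac12\operatorname{Tr}\big[(S(z)-S(y))\nabla_z^2Z_t(z,y)\big]+\langle b(z)|\nabla_zZ_t(z,y)\rangle .$$
Then $\Gamma=Z+\sum_{j\ge1}Z*R^{*j}$, where $*$ denotes convolution in time and composition of kernels in space. Differentiating the Gaussian density and using $\frac54<\frac32$ gives
$$Z_t(z,y)\le C\varphi_{3t/2}(y-z),\qquad|R_t(z,y)|\le Ct^{-1/2}\varphi_{3t/2}(y-z).$$
By the semigroup property of $\varphi$ and the beta integral, the $j$-th term of the series is bounded by $C^{j+1}t^{j/2}\varphi_{3t/2}(y-z)/\lfloor j/2\rfloor!$. The mean value theorem in the covariance matrix gives
$$|Z_t(x,y)-\varphi_t(y-x)|\le C|y-x|\big(1+|y-x|^2/t\big)\varphi_{5t/4}(y-x).$$
Altogether,
$$|\Gamma_t(x,y)-\varphi_t(y-x)|\le C\sqrt t\,\varphi_{3t/2}(y-x).$$
The $\chi^2$-divergence is therefore at most $Ct\int\varphi_{3t/2}^2/\varphi_t$. This integral is finite and does not depend on $t$. ∎

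**Proof of Lemma 2.4.** We argue pathwise in $\mathbb R^{\mathcal E}$. Put
$$A_i=I+\sum_{j\le i}\phi_j\phi_j^\top,\qquad s_i=\sum_{j\le i}y_j\phi_j,\qquad\gamma_i=\phi_i^\top A_i^{-1}\phi_i=1-\frac{\det A_{i-1}}{\det A_i}\in[0,1).$$
The Sherman–Morrison formula gives $s_{i-1}^\top A_{i-1}^{-1}s_{i-1}=s_{i-1}^\top A_i^{-1}s_{i-1}+\hat y_i^2/(1-\gamma_i)$. Therefore
$$s_i^\top A_i^{-1}s_i\le s_{i-1}^\top A_{i-1}^{-1}s_{i-1}-\hat y_i^2+2y_i\hat y_i+y_i^2\gamma_i .$$
Sum over $i$ and use $-s_n^\top A_n^{-1}s_n\le u^\top A_nu-2\langle u|s_n\rangle$. This yields
$$\sum_i(y_i-\hat y_i)^2\le\sum_i(y_i-\langle u|\phi_i\rangle)^2+\sum_{e\in\mathcal E}u_e^2+\sum_iy_i^2\gamma_i. \tag{15}$$
With $u=0$ we get $\sum(y_i-\hat y_i)^2\le2\sum y_i^2$, and hence the first assertion.

For the second, we may assume that its right side is finite. The variables $\hat y_i$, $\langle u|\phi_i\rangle$ and $\gamma_i$ are $\mathcal F_{n,i-1}$-measurable. Take expectations in (15) and cancel $\sum_i\mathbb E(y_i-\bar y_i)^2$ from both sides. It remains to note that $\mathbb E[y_i^2\gamma_i]\le\sigma^2\mathbb E\gamma_i$ and that, by Hadamard's inequality,
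$$\sum_i\gamma_i\le\log\det A_n\le\sum_{e\in\mathcal E}\log(A_n)_{ee}.$$
∎

**Proof of Lemma 5.1.** Put $B_t=B_i$ on $[t_{i-1},t_i)$. Then $\ell_n^B$ is given by the integral defining $\ell$, with $B_t$ and $\mu(X_{\underline t},\cdot)$ in place of $S^{-1}(X_t)$ and $\mu(X_t,\cdot)$. Substitute (1). By (B1), the $dt$- and $dW_t$-integrands of $\ell$ are bounded in $\mathcal H_{d+2}$. Those of $\ell_n^B-\ell$ have norm at most
$$C\big(|B_t-S^{-1}(X_{\underline t})|+|X_t-X_{\underline t}|\big).$$
The Itô isometry and the Cauchy–Schwarz inequality give both bounds. ∎

**Proof of Lemma 5.2.** Here $\|\cdot\|$ is the norm of $\mathcal H_{d+1}$, applied componentwise. Put $\tau_Q=\Delta_nn_Q\le T$. By Lemma 2.2 and (3), $\mathbb E\sum_Q\tau_Q^2\le Cm$. Define
$$V_t=D\mu(X_{\underline t},\cdot)^\top S_0^{-1}(X_{\underline t})S_\xi^{1/2}(X_t),\qquad M_Q(t)=\int_0^t\psi_Q(X_{\underline s})V_s\,dW_s .$$
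Since $\|V_t\|\le C$ and the drift is bounded,
$$\|a_Q-M_Q(T)\|\le C\tau_Q,\qquad\mathbb E\sup_t\|M_Q(t)\|^4\le C\,\mathbb E\tau_Q^2. \tag{16}$$
Summing over $Q$ proves the first assertion.

For every $\theta$, (16) also gives
$$\sum_Q|a_Q|^2\ge\frac12\sum_Q|M_Q(T)|^2-C\sum_Q\tau_Q^2.$$
Let $\Psi=\sum_Q\psi_Q^2$. By Itô's formula,
$$\sum_Q|M_Q(T)|^2=\int_0^T\Psi(X_{\underline t})|V_t|^2dt+2\int_0^T\sum_Q\psi_Q(X_{\underline t})M_Q(t)^\top V_t\,dW_t .$$
At each time at most one cell contributes to the last integrand. By (16), the expected squared norm of that integral is at most
$$C\,\mathbb E\sum_Q\tau_Q\sup_t\|M_Q(t)\|^2\le Cm.$$

Put $U(x,\theta)=|D\mu(x,\theta)|^2$. Ellipticity gives $|V_t|^2\ge c\,U(X_{\underline t},\cdot)$, so it remains to bound $\Delta_n\sum_{i<n}\Psi(X_i)U(X_i,\cdot)$ from below.

Let $l=\lceil h^2/\Delta_n\rceil$. By (4), $h^2\le l\Delta_n\le2h^2$ for large $n$. Lemma 2.1 then gives $e_i:=\mathbb E[\Psi(X_i)|\mathcal F_{n,i-l}]\ge c$ for $i\ge l$. Discard the nonnegative terms with $i<l$, and write the rest as
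$$\Delta_n\sum_i e_iU(X_{i-l},\cdot)+\Delta_n\sum_i(\Psi(X_i)-e_i)U(X_{i-l},\cdot)+\Delta_n\sum_i\Psi(X_i)\big(U(X_i,\cdot)-U(X_{i-l},\cdot)\big).$$
In the second sum, terms whose indices differ by at least $l$ are orthogonal in $L^2(\Omega;\mathcal H_{d+1})$. Its expected squared norm is thus at most $C\Delta_n^2nl\le Ch^2$. The third sum has expected norm at most $Ch$, by (B1). The first sum is at least $c\,\Delta_n\sum_{i<n-l}U(X_i,\cdot)$, and
$$\mathbb E\sup_\theta\Big|\Delta_n\sum_{i<n-l}U(X_i,\theta)-\mathcal I(\theta)\Big|\le C\big(\sqrt{\Delta_n}+h^2\big).$$
All the error terms tend to zero in $L^1$ in the supremum norm over $\theta$. This proves the second assertion. ∎

**Proof of Lemma 5.3.** Let $\Gamma^+$ and $\Gamma^-$ be the transition densities over time $\Delta_n$ when all signs equal $+1$ and $-1$, respectively. Let $Q(x)$ be the cell containing $x$. Under $\mathbf P'$, the signs keep their distribution and, given $\xi$, the sample is a Markov chain from $x_0$ with transition density $\Gamma^{\xi_{Q(x)}}(x,y)$.

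The ball of radius $h/4$ about $x$ meets the support of no $\psi_Q$ with $Q\ne Q(x)$. By (6), each transition of this chain is within $Ce^{-ch^2/\Delta_n}$ of the true transition in total variation. The joint laws therefore differ by at most $Cne^{-ch^2/\Delta_n}$, which is $o(1)$ by (4).

Under $\mathbf P'$ the likelihood factors as $\prod_Q\Lambda_Q^{\xi_Q}$, where
$$\Lambda_Q^\pm=\prod_{i:\,X_{i-1}\in Q}\Gamma^\pm(X_{i-1},X_i).$$
Hence the signs are conditionally independent, and
$$\sqrt{v_Q}=\frac{2\sqrt{\Lambda_Q^+\Lambda_Q^-}}{\Lambda_Q^++\Lambda_Q^-}. \tag{17}$$

The Gaussian laws $N(x,\Delta_nS_0(x)/(a\pm u))$ have Hellinger affinity $(1-u^2/a^2)^{k/4}$. Take $a=1+g(x)$ and $u=\delta r\,\psi_{Q(x)}(x)$. Lemma 2.3 and the triangle inequality give
$$\sup_xH^2\big(\Gamma^+(x,\cdot),\Gamma^-(x,\cdot)\big)\le\kappa:=C(\delta^2r^2+\Delta_n).$$

Fix $Q$ and all the other signs, and let $P^\pm$ be the laws of the chain for $\xi_Q=\pm1$. Let $R_i$ be the square root of $dP^-/dP^+$ on $\sigma(X_0,\dots,X_i)$. By (17), the expectation of $\sqrt{v_Q}$ under $\frac12(P^++P^-)$ equals $E^+R_n$. The two chains have the same transitions from points outside $Q$. Using $R\le(1+R^2)/2$, we get
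$$E^+R_{i-1}-E^+R_i\le\kappa\,E^+\big[R_{i-1}\mathbf 1_Q(X_{i-1})\big]\le\frac\kappa2\,(P^++P^-)(X_{i-1}\in Q).$$
Sum over $i$ and average over the other signs to obtain $\mathbf E'(1-\sqrt{v_Q})\le\kappa\,\mathbf E'n_Q$. Summing over $Q$ and using (4),
$$\mathbf E'\,\#\{Q:v_Q<\tfrac14\}\le2\kappa n\le C(1+\delta^2/m).$$
∎

**Proof of Lemma 5.5.** Take a sequence $S\to S_0$ and drive all the equations by the same $W$. Gronwall's inequality gives convergence of the paths in $L^2$, uniformly on $[0,T]$. As in Lemma 5.1, the log-likelihoods then converge in $L^2(\Omega;\mathcal H_{d+2})$. Denote objects belonging to $S$ by a prime. Every subsequence has a further subsequence along which, almost surely, $\ell'\to\ell$ in $C^2(Cl(\Theta))$ and $\mathcal I'\to\mathcal I$ uniformly.

On $G_{2\eta}^*$ we then have $\hat\theta'\to\hat\theta$, and eventually $\mathcal I'(\hat\theta')\ge\eta$. Moreover, $D^2\ell(\hat\theta)\le-4\eta I$. Choose a closed ball in $\Theta$, of radius $\rho$ about $\hat\theta$, on which $D^2\ell\le-3\eta I$. Eventually $D^2\ell'\le-2\eta I$ on this ball, so Taylor's formula gives there
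$$\ell'(\theta)\le\ell'(\hat\theta')-\eta|\theta-\hat\theta'|^2.$$
Outside the ball, $\ell(\theta)-\ell(\hat\theta)+\eta|\theta-\hat\theta|^2\le-\eta\rho^2$. By uniform convergence, the displayed inequality eventually holds there too. Thus the event $G_\eta^*$ for $S$ eventually occurs, and Fatou's lemma finishes the proof. ∎
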